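\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Global String Stability of Automated Vehicle Car-following with Acceleration and Speed Limits: An Exact Threshold for Well-damped Linear Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a platoon of automated vehicles damps oscillations of every admissible size in the presence of acceleration and speed limits. The vehicles use the linear constant time gap law without delay. All vehicles, including the leader, share the acceleration range $[-b,a]$ and the speed range $[0,V]$, and the speed limit is imposed without integrator windup. We assume a damping condition, which holds if the relative speed gain times the time gap is at least $1+\max(a/b,b/a)$. We prove that the total mean-square acceleration is bounded independently of the platoon length, for all leader motions and all bounded initial states, if and only if $V<(a+b)\Theta$. Here $\Theta$ is an explicit time constant of the controller. Below the threshold, all speeds on every ring road converge to a common value from every initial state. At and above it, an undamped traveling wave exists, although the controller is linearly string stable. If the product of gain and time gap is only assumed to be at least one, stability is proved with a smaller explicit constant. The proof rests on dissipation inequalities attached to individual speed levels and uses no harmonic approximation.
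\end{abstract}

\noindent\textbf{Keywords:} Automated vehicles; Car-following; Traffic oscillation; Saturation nonlinearity; Global string stability; Traveling wave

\section{Introduction}

One of the main hopes placed in automated vehicles (AVs) is that they will damp stop-and-go traffic. The oscillations that matter are large: vehicles accelerate and brake as hard as they are allowed to, come to rest, and return to the free-flow speed. A guarantee that a car-following (CF) controller damps traffic oscillations must therefore cover motions in which these limits are active.

The standard guarantee is string stability \citep{swaroop,ploeg}. For the linear constant time gap controller with spacing gain $k_d$, relative speed gain $k_v$ and time gap $\tau$, no frequency is amplified if and only if $k_d\tau^2+2k_v\tau\ge2$ \citep{liang}. The stronger condition $k_v\tau\ge1$ makes the impulse response nonnegative, a property that is also used to prove collision avoidance \citep{lunze,theodosis}. Neither condition involves the limits of the vehicle.

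Several studies have included the limits. \citet{davis} proved for $k_v\tau=1$ that a platoon starting at equilibrium stays within the acceleration limits if its leader does, and explored other initial states by simulation. \citet{zhou} showed in experiments and simulations that the limits can make a string-stable controller amplify disturbances. Building on \citet{liouyang}, \citet{lizhou} used describing functions (DFs) to approximate the response of one AV with both acceleration and speed saturation to a sinusoidal leader. They found that saturation generally lowers the amplification ratio and that linear analysis can misjudge string stability.

These findings leave open what the correct criterion is. In other CF models, large waves are known to coexist with linearly stable uniform flow, and the boundary of this bistability has been located by numerical continuation or approximate analysis \citep{orosz,helbing,molnar}. Rigorous nonlinear guarantees have been obtained by designing new controllers \citep{karafyllis,theodosis,trakas}. Those results give sufficient conditions on prescribed sets of initial states. We know of no necessary and sufficient condition for the saturated linear controller that covers all leaders, initial states and platoon lengths.

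This paper provides such a condition for well-damped controllers. Consider identical vehicles without delay, with accelerations in $[-b,a]$ and speeds held in $[0,V]$ without windup, behind a leader that obeys the same limits. Assume conditions (A1) and (A2) of Section~\ref{sec:model}, which hold if $k_v\tau\ge1+\max(a/b,b/a)$. Theorem~\ref{thm:main} shows that the platoon is globally string stable, in the sense of Eq.~\eqref{eq:gss}, exactly when
\[
V<(a+b)\,\Theta ,
\]
where $\Theta$ is given by Eq.~\eqref{eq:Theta} and depends only on $(k_d,k_v,\tau)$. The threshold is the speed range of the smallest traveling wave. The main part of the work is sufficiency: if that one wave does not fit between the speed limits, then no oscillation can sustain itself, whether periodic, subharmonic or irregular. The method combines storage functions \citep{willems} with the level entropies introduced by \citet{kruzhkov} for conservation laws.

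Section~\ref{sec:model} sets up the model and defines the threshold. Section~\ref{sec:sat} analyzes saturation in one CF pair. Section~\ref{sec:diss} derives the dissipation inequalities. Section~\ref{sec:wave} constructs the critical wave and proves the main theorem. Section~\ref{sec:num} evaluates the threshold and compares it with the linear and DF methods, and Section~\ref{sec:concl} concludes.

\section{Modeling the CF problem of AV platoons}\label{sec:model}

\subsection{Platoon model}

Let $p_n$ and $v_n$ be the position and speed of vehicle $n$, and let $s_n=p_{n-1}-p_n-l$ be its spacing minus the standstill distance $l$. Given positive constants $k_d,k_v,\tau,a,b,V$, the acceleration command $\alpha_n$ and the motion obey
\begin{equation}\label{eq:model}
\begin{gathered}
\dot s_n=v_{n-1}-v_n,\qquad \alpha_n=k_d(s_n-\tau v_n)+k_v(v_{n-1}-v_n),\\
\dot v_n=\begin{cases}
0&\text{if } v_n=V,\ \alpha_n>0,\ \text{ or }\ v_n=0,\ \alpha_n<0,\\
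\min\{a,\max\{-b,\alpha_n\}\}&\text{otherwise.}
\end{cases}
\end{gathered}
\end{equation}
Solutions are absolutely continuous, have $v_n\in[0,V]$, and satisfy Eq.~\eqref{eq:model} almost everywhere. A Lipschitz vector field projected onto a closed convex set has a unique global solution from each point of the set \citep{brezis}, so the model is well posed.

In a \emph{platoon}, vehicles $1,\dots,N$ follow a leader whose speed $v_0$ is any Lipschitz function with $0\le v_0\le V$ and $-b\le\dot v_0\le a$. On a \emph{ring}, $v_0=v_N$, and the mean spacing $\bar s=N^{-1}\sum_n s_n$ is conserved.

\begin{rem}\label{rem:model}
The control law and the acceleration limits are those of \citet{lizhou}. Their speed limit clips the output of an integrator that keeps running, whereas in Eq.~\eqref{eq:model} the integration stops while the vehicle is held at rest or at top speed. The two models agree until a speed limit first binds. Our stability results are proved only for Eq.~\eqref{eq:model}. Neither model represents collisions.
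\end{rem}

We call the model \emph{globally string stable} if for every $s_{\max}$ there is a constant $C$ such that
\begin{equation}\label{eq:gss}
\sum_{n=1}^N\int_0^t\dot v_n^2\le C\,(t+N)
\end{equation}
for all $N\ge1$, all $t\ge0$, all leaders, and all initial states with $|s_n(0)|\le s_{\max}$. The long-run mean-square accelerations, \emph{summed} over the platoon, are then bounded independently of $N$.

A \emph{traveling wave} is a nonconstant periodic solution in which every vehicle repeats the speed and spacing of its predecessor after a fixed delay. Along such a wave the left side of Eq.~\eqref{eq:gss} grows like $Nt$, so global string stability fails.

\subsection{Controller constants and the threshold}

Put $h=k_v/k_d$, $T=\tau+h$ and $\rho=\max(a/b,b/a)$. Throughout the paper we assume
\begin{equation}
k_v\tau\ge1. \tag{A1}
\end{equation}
The polynomial $x^2-Tx+1/k_d$ is then nonpositive at $x=h$ and at $x=\tau$. Its roots $\mu\le M$ are therefore real and positive, with
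\[
\mu+M=T,\qquad \mu M=1/k_d,\qquad h,\tau\in[\mu,M],\qquad \nu:=M-h=\tau-\mu\ge0 .
\]
They are the time constants of the linear frequency response $(1+j\omega h)/[(1+j\omega\mu)(1+j\omega M)]$. The exact threshold is proved under the additional damping condition
\begin{equation}
\tau\ge(1+\rho)\mu,\qquad\text{that is,}\qquad \nu\ge\rho\mu. \tag{A2}
\end{equation}
Since $\mu\le1/(k_dh)=1/k_v$, both conditions hold if $k_v\tau\ge1+\rho$.

Define
\[
\gamma(r)=\frac{e^{r/\mu}-e^{r/M}}{M-\mu},\qquad \Gamma(r)=\int_0^r\gamma ,
\]
with $\gamma(r)=k_dre^{r/\mu}$ if $M=\mu$. For $r\ge0$,
\begin{equation}\label{eq:gamma}
\gamma'=\gamma/\mu+k_de^{r/M}=k_d(1+T\gamma-\Gamma),\qquad \gamma(r)\ge k_dr .
\end{equation}
For $0\le\eta\le1$ let $\sigma_\eta=\sqrt{M^2-h^2+(1-\eta)\mu^2}$ and
\begin{equation}\label{eq:Theta}
\Theta_\eta=T+\max\Big\{r+\sigma_\eta\sqrt{1-2\Gamma(r)}\ :\ 0\le r\le h,\ 2\Gamma(r)\le1\Big\},\qquad \Theta:=\Theta_0 .
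\end{equation}
We write $\sigma=\sigma_0$. Note that $\sigma^2=(k_d\tau^2+2k_v\tau-2)/k_d\ge\tau^2$ is the margin in the linear string stability condition. The constant $\Theta_\eta$ is continuous and nonincreasing in $\eta$, and
\begin{equation}\label{eq:bounds}
\Theta_1>T,\qquad \Theta-\Theta_1\le\mu,\qquad T+\sigma\le\Theta\le T+\sqrt{\sigma^2+1/k_d}<2T .
\end{equation}
The upper bound on $\Theta$ follows from $2\Gamma(r)\ge k_dr^2$ and the Cauchy--Schwarz inequality.

For $d>0$ and $\delta=\tau+d$, set
\begin{equation}\label{eq:R}
R_\eta(d)=T+\frac d2+\frac{\sigma_\eta^2}{2d},\qquad\text{so that}\qquad dR_\eta(d)=\frac{\delta^2}{2}+h\delta-\frac1{k_d}-\frac{\eta\mu^2}{2}.
\end{equation}
If $\hat r$ attains the maximum in Eq.~\eqref{eq:Theta}, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\Theta_\eta\le R_\eta(d)+\hat r-d\,\Gamma(\hat r)\qquad\text{for all }d>0 .
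\end{equation}

\section{Saturation analysis}\label{sec:sat}

This section treats one CF pair. Write $u$ for the speed of the predecessor, $v,s,\alpha$ for the variables of the follower, and $w=u-v$. Then $\alpha=k_d(s+hu-Tv)$. All that is used about the predecessor is $0\le u\le V$ and $-b\le\dot u\le a$. The model is invariant under the \emph{reflection}
\[
(u,v,s,a,b)\mapsto(V-u,\ V-v,\ \tau V-s,\ b,\ a),
\]
so each statement about acceleration has a counterpart for braking.

While $s>TV+a/k_d$, the follower accelerates at rate $a$ until it reaches $V$ and then stays there, so $s$ can grow by at most $V^2/(2a)$. Together with the reflection, this bounds $|s(t)|$ for all $t\ge0$ in terms of $s_{\max}$ and the model parameters.

Introduce
\[
\xi=s-\mu v,\qquad y=v+\mu\alpha,\qquad Y=v+\mu\dot v,\qquad q=u-y .
\]
Thus $Y=y$ when no limit binds. Whether or not a limit binds,
\begin{equation}\label{eq:id}
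\dot\xi=u-Y,\qquad My=\xi+hu,\qquad Mq=\nu u-\xi .
\end{equation}

\subsection{Limits inactive}

\begin{prop}\label{prop:L}
The closed set
\[
\mathcal L=\{\,0\le\xi\le\nu V,\quad -\nu b\le q\le\nu a,\quad -b\le\alpha\le a\,\}
\]
is forward invariant, and $\dot v=\alpha$ along solutions in $\mathcal L$.
\end{prop}

\begin{proof}
Solve the unsaturated equations from a state in $\mathcal L$. By Eq.~\eqref{eq:id},
\[
M\dot\xi=\nu u-\xi,\qquad M\dot q=\nu\dot u-q,\qquad \mu\dot v=\frac{\xi+hu}{M}-v,\qquad \mu\dot\alpha=\frac{q+h\dot u}{M}-\alpha .
\]
Since $\nu+h=M$, these equations preserve, in turn, the bounds on $\xi$, the bounds on $q$, $0\le v\le V$, and $-b\le\alpha\le a$. The unsaturated solution therefore solves Eq.~\eqref{eq:model}, and uniqueness completes the proof.
\end{proof}

This is a variant of the invariance results of \citet{davis} and \citet{theodosis}. Since $\mathcal L$ contains the equilibria $u=v$, $s=\tau v$, the difficulty lies entirely in states outside $\mathcal L$, such as those left by a cut-in.

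\subsection{Acceleration limit active}

Fix a speed level $c\in\mathbb R$. An \emph{episode} is a connected component $(t_s,t_e)$ of the set of times $t>0$ at which $\alpha>a$ and $v<\min(c,V)$. During an episode $\dot v=a$, so $w$ is nonincreasing and $t_e-t_s\le V/a$. At the end, $\alpha(t_e)\ge a$, with equality unless $v(t_e)=\min(c,V)$.

Suppose $t_s\ge h$, and put
\[
\delta=w(t_s)/a,\qquad d=\delta-\tau,\qquad \lambda=(c-v(t_s))/a>0 .
\]
We have $\alpha(t_s)=a$, and during the episode $\dot\alpha=k_d(w+h\dot u-Ta)\le k_dad$. Hence $d>0$. The next proposition shows that the follower must have gained some speed before it saturated.

\begin{prop}\label{prop:launch}
For an episode with $t_s\ge h$ and every $r\in[0,h]$,
\[
v(t_s)-\min_{[t_s-h,\,t_s]}v\ \ge\ a\big(r-d\,\Gamma(r)\big).
\]
\end{prop}

\begin{proof}
Let $r_d$ solve $d\gamma(r_d)=1$. The right side is maximal at $r_d$, so we may assume $r\le\min(h,r_d)$. In the backward time $r=t_s-t$, define a reference motion by
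\begin{equation}\label{eq:ref}
\tilde u=u(t_s)-ar,\qquad \tilde v=v(t_s)-a\big(r-d\,\Gamma(r)\big),\qquad \tilde s=s(t_s)-\int_0^r(\tilde u-\tilde v).
\end{equation}
By Eq.~\eqref{eq:gamma}, its command $\tilde\alpha=k_d(\tilde s+h\tilde u-T\tilde v)$ equals $a(1-d\gamma(r))$. This is also its acceleration in forward time, and it lies in $[0,a]$.

Let $A(r)=u(t_s-r)-\tilde u(r)$ and $B(r)=\tilde v(r)-v(t_s-r)$. Both vanish at $0$, and $A$ is nondecreasing because $\dot u\le a$. Write $x_\pm=\max(\pm x,0)$. Since $r\le h\le T$,
\[
\frac{\alpha-\tilde\alpha}{k_d}=\Big(hA-\int_0^rA\Big)+\Big(TB-\int_0^rB\Big)\ge\int_0^r(T-r+x)B'(x)\,dx\ge-T\int_0^r(B')_- .
\]
As long as $v<V$ we have $\dot v\ge\min(\alpha,a)$, so $B'=\dot v-\tilde\alpha\ge\min(\alpha-\tilde\alpha,0)$. Gronwall's inequality gives $(B')_-=0$. Thus $v(t_s-r)\le\tilde v(r)\le v(t_s)<V$. The condition $v<V$ therefore persists on the whole interval, and the claim follows from $v(t_s-r)\le\tilde v(r)$.
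\end{proof}

Put $X=\xi-\nu c$. Eq.~\eqref{eq:id} becomes
\begin{equation}\label{eq:idc}
\dot X=u-Y,\quad M(y-c)=X+h(u-c),\quad Mq=\nu(u-c)-X,\quad X=\nu(y-c)-hq .
\end{equation}
The \emph{dissipation at level $c$} is
\[
g_c=(Y-c)_+\ \text{ if }v<c,\qquad g_c=(c-Y)_+\ \text{ if }v>c .
\]
For $v\le c$, the dissipation accumulated by accelerating at rate $a$ from $v$ to $c$ is
\[
\phi(v)=a\int_0^{(c-v)/a}(\mu-x)_+\,dx,\qquad 0\le\phi\le\tfrac12a\mu^2,\qquad -\mu\le\phi'\le0 .
\]
The threshold enters through the following estimate.

\begin{prop}\label{prop:episode}
Let $0\le\eta\le1$. If an episode has $t_s\ge h$ and $v\ge c-a\Theta_\eta$ on $[t_s-h,t_s]$, then
\[
Q:=X(t_e)-(1-\eta)\phi(v(t_e))+\int_{t_s}^{t_e}\big[\eta g_c-(u-c)_+\big]\le0 .
\]
\end{prop}

\begin{proof}
Proposition~\ref{prop:launch}, with $r=0$ and $r=\hat r$, gives
\begin{equation}\label{eq:lambda}
\lambda\le\Theta_\eta,\qquad \lambda\le\Theta_\eta-\hat r+d\,\Gamma(\hat r).
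\end{equation}
From $\alpha(t_s)=a$ and $h\delta>h\tau\ge1/k_d$ we obtain
\begin{equation}\label{eq:Xs}
X(t_s)=a\,(1/k_d-h\delta-\nu\lambda)<0 .
\end{equation}
During the episode $\dot\phi=-g_c$ and $u\le v+a\delta$. With $x=(c-v)/a$,
\[
\frac{d}{dt}\big[X-(1-\eta)\phi\big]+\eta g_c-(u-c)_+=\min(u,c)-\min(Y,c)\le a\big[\min(\delta,x)-\min(\mu,x)\big].
\]
The last expression is nonnegative, and $x$ decreases from $\lambda$ at unit rate. We may thus bound its time integral by the integral over $0\le x\le\lambda$. Using $a\int_0^\lambda\min(\mu,x)\,dx=a\mu\lambda-\phi(v(t_s))$, we find
\[
\frac Qa\le\frac1{k_d}-h\delta-\tau\lambda+\int_0^\lambda\min(\delta,x)\,dx+\eta\int_0^\lambda(\mu-x)_+\,dx .
\]

\textbf{Case (1):} $\lambda\ge\delta$. By Eq.~\eqref{eq:R}, the right side equals $d(\lambda-R_\eta(d))$. This is nonpositive by Eqs.~\eqref{eq:lambda} and \eqref{eq:amgm}.

\textbf{Case (2):} $\lambda\le\tau$. The last integral is at most $\int_0^\lambda(\tau-x)\,dx=\tau\lambda-\lambda^2/2$, so $Q/a\le1/k_d-h\delta<0$.

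\textbf{Case (3):} $\tau<\lambda<\delta$. Put $d'=\lambda-\tau\in(0,d)$. By Eq.~\eqref{eq:R}, the right side equals
\[
d'\big(\lambda-R_\eta(d')\big)-h(d-d').
\]
Apply Eq.~\eqref{eq:amgm} at $d'$. If $d'\Gamma(\hat r)\ge h$, then $\lambda\le\Theta_\eta\le R_\eta(d')$ because $\hat r\le h$, so $Q\le0$. Otherwise, Eq.~\eqref{eq:lambda} gives $\lambda-R_\eta(d')\le(d-d')\Gamma(\hat r)$, so $Q/a\le(d-d')(d'\Gamma(\hat r)-h)\le0$.
\end{proof}

\section{Dissipation analysis based on speed levels}\label{sec:diss}

Subsection~\ref{sec:pair} compares $\int(v-c)_+$ with $\int(u-c)_+$. The comparison is localized to a speed interval $[m,m']$, at the price of an error supported near its two ends. Subsection~\ref{sec:sum} sums over the vehicles and removes these errors by subdividing the speed range.

\subsection{A single CF pair}\label{sec:pair}

For $m<m'$ and $\varepsilon>0$, let $I=(m+2\varepsilon,m'-2\varepsilon)$ and $E=[m,m']\setminus I$.

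\begin{prop}\label{prop:pair}
Let $0<\eta\le1$, and let $c\in I$ satisfy
\begin{equation}\label{eq:H1}
c-m\le a\Theta_\eta,\qquad m'-c\le b\Theta_\eta .
\end{equation}
If $\eta<1$, assume also \textup{(A2)} and
\begin{equation}\label{eq:H2}
aM\le c\le V-bM .
\end{equation}
Suppose that the set of times with $v=c$ has measure zero. Then for all $t\ge0$,
\begin{equation}\label{eq:pair}
\int_0^t\big[(v-c)_++\eta g_c\mathbf 1_I(v)\big]\le\int_0^t(u-c)_++C\Big(1+\int_0^t\dot v^2\mathbf 1_E(v)\Big),
\end{equation}
where $C$ depends only on $m,m',\varepsilon,\eta,s_{\max}$ and the model parameters.
\end{prop}

\begin{proof}
\emph{Step 1: the storage function.} Using the bound on $s$, choose $K>0$ with $|X|\le K\varepsilon^2$ at all times and for all $c\in I$. Let $\psi(v)=K(m+2\varepsilon-v)_+^2$. For $v\le c$ define
\[
S=\big(X-(1-\eta)\phi(v)-\psi(v)\big)_+ .
\]
Extend the reflection by $(c,m,m')\mapsto(V-c,V-m',V-m)$. It preserves $\mathcal L$ and the hypotheses, and it sends $X$ to $-X$. For $v\ge c$ define $S=S^\dagger+s-\tau c$, where $S^\dagger$ is the reflection of the preceding formula. At $v=c$ we have $X=s-\tau c$, and both definitions give $X_+$. Hence $S$ is bounded and Lipschitz in time, and
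\[
D=(u-c)_+-(v-c)_+-\eta g_c\mathbf 1_I(v)-\dot S
\]
is bounded. It suffices to show $\int_0^tD\ge-C(1+\int_0^t\dot v^2\mathbf 1_E(v))$. For $v>c$ we have $D=(c-u)_+-\eta g_c\mathbf 1_I(v)-\dot S^\dagger$, the reflection of the expression for $v<c$. So we need only treat times with $v<c$.

Once the pair enters $\mathcal L$, it has no further episodes or reflected episodes. From then on, Step 2 below with $\eta=1$ gives an inequality at least as strong as Eq.~\eqref{eq:pair}, and that step does not use Eq.~\eqref{eq:H1}. When $\eta<1$ we may therefore assume that the pair is outside $\mathcal L$ on $[0,t)$. We claim that then
\begin{equation}\label{eq:K1}
\eta<1,\quad v\le c,\quad 0<\alpha\le a,\quad X>0\quad\Longrightarrow\quad q<-\mu a .
\end{equation}
Suppose instead that $q\ge-\mu a$. Then $q\ge-\nu b$ by (A2). Since $y-c\le\mu a$, Eq.~\eqref{eq:idc} gives $0<X\le\nu\mu a-hq$. It follows that $q<\nu\mu a/h\le\nu a$ and $X\le M\mu a\le M\nu b$. By Eq.~\eqref{eq:H2}, $\xi=X+\nu c$ lies in $[0,\nu V]$. The pair is thus in $\mathcal L$, a contradiction.

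For every $\eta$ we deduce
\begin{equation}\label{eq:K2}
v\le c<y,\quad \alpha\le a,\quad X>0\quad\Longrightarrow\quad X>(1-\eta)\phi(v).
\end{equation}
This is trivial for $\eta=1$. For $\eta<1$, Eqs.~\eqref{eq:idc} and \eqref{eq:K1} give $X>h\mu a\ge\phi$.

\emph{Step 2: times outside episodes.} We show that $D\ge-(MK/\eta)\dot v^2\mathbf 1_E(v)$ at almost every such time. Recall that $\dot S=0$ almost everywhere on $\{S=0\}$, and that $X>0$ implies $q\le(u-c)_+$ by Eq.~\eqref{eq:idc}.

\textbf{Case (1):} $\dot v\le0$. Here $g_c=0$, so only $S>0$ needs attention, and then $X>0$. Since $\phi$ and $\psi$ are nonincreasing in $v$, we have $\dot S\le\dot X$. If $v=V$, then $\dot X=w\le0$ almost everywhere. If $v<V$, then $\dot v\ge\alpha$ and $\dot X\le q\le(u-c)_+$. So $D\ge0$.

In the remaining cases $0<\dot v=\alpha\le a$, so that $Y=y$ and $\dot X=q$.

\textbf{Case (2):} $\dot v>0$ and $S=0$. If $X\le0$, then $g_c\le(u-c)_+$ by Eq.~\eqref{eq:idc}. If $X>0$, then $g_c\mathbf 1_I(v)=0$ by Eq.~\eqref{eq:K2}, since $\psi=0$ on $I$. So $D\ge0$.

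\textbf{Case (3):} $\dot v>0$ and $S>0$. By Eq.~\eqref{eq:K1},
\[
\dot S\le q+(1-\eta)\mu a+|\psi'|\dot v\le\eta q+2\sqrt{K\psi}\,\dot v .
\]
If $v\in I$, then $\psi=0$ and $q+g_c=\max(q,u-c)\le(u-c)_+$, so $D\ge0$. If $v\notin I$, then $X>\psi$ forces $v\in E$ and $q\le(u-c)_+-\psi/M$. Hence
\[
D\ge\eta\psi/M-2\sqrt{K\psi}\,\dot v\ge-(MK/\eta)\dot v^2 .
\]

\emph{Step 3: episodes.} Episodes that start before time $h$ or do not end before time $t$ occupy at most $h+2V/a$ of $[0,t]$, so their contribution is bounded. For any other episode, $S(t_s)=0$ by Eq.~\eqref{eq:Xs}.

\textbf{Case (1):} $v\ge m$ on $[t_s-h,t_s]$. If $X\ge(1-\eta)\phi$ at $t_e$, then $\int_{t_s}^{t_e}D\ge-Q\ge0$ by Proposition~\ref{prop:episode} and Eq.~\eqref{eq:H1}.

Suppose now that $X<(1-\eta)\phi$ at $t_e$. Then $S(t_e)=0$, and it is enough to show $g_c\le(u-c)_+$ throughout the episode. If this fails, $v+\mu a$ exceeds both $c$ and $u$ at some time. It then does so at $t_e$, because $v$ increases and $w$ does not. Since $y\ge v+\mu a$ at $t_e$, we get $y>c$ and $q<0$ there, and hence $X>0$ by Eq.~\eqref{eq:idc}. This is a contradiction if $\eta=1$ or $v(t_e)=c$. Otherwise $v(t_e)<c<V$, so $\alpha(t_e)=a$, and Eq.~\eqref{eq:K2} gives the contradiction.

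\textbf{Case (2):} $v(t_e)\le m+\varepsilon$. Both $S$ and $\mathbf 1_I(v)$ vanish during the episode, so $D\ge0$.

\textbf{Case (3):} neither of the above. Then $v$ crosses $[m,m+\varepsilon]$ during $[t_s-h,t_e]$, an interval of length at most $L=h+V/a$. By the Cauchy--Schwarz inequality, every time $t'$ in the episode satisfies
\[
\int_{[t'-L,\,t'+L]\cap[0,t]}\dot v^2\mathbf 1_E(v)\ge\varepsilon^2/L .
\]
Integrating in $t'$ shows that all these episodes together last at most $2L^2\varepsilon^{-2}\int_0^t\dot v^2\mathbf 1_E(v)$. Since $D$ is bounded, Eq.~\eqref{eq:pair} follows.
\end{proof}

\subsection{Platoons and rings}\label{sec:sum}

\begin{prop}\label{prop:sum}
Suppose that $V<(a+b)\Theta_\eta$ for some $\eta\in(0,1]$, and that \textup{(A2)} holds if $\eta<1$. Let $\iota=1$ for platoons and $\iota=0$ for rings. Then
\[
\sum_{n=1}^N\int_0^t\dot v_n^2\le C\,(\iota t+N),
\]
where $C$ depends only on $\eta$, $s_{\max}$ and the model parameters.
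\end{prop}

\begin{proof}
Fix $s_{\max}$. Call a speed \emph{controlled} if it has a neighborhood $J$ such that
\[
\sum_{n=1}^N\int_0^t\dot v_n^2\mathbf 1_J(v_n)\le C\,(\iota t+N)
\]
with one constant $C$ for all $N$, $t$ and solutions. Every speed outside $[0,V]$ is controlled. By compactness it suffices to show that every speed in $[0,V]$ is controlled.

We first prove a rule: if $m<c<m'$, the speeds $m$ and $m'$ are controlled, and Eq.~\eqref{eq:H1} holds strictly, then $c$ is controlled. The rule may be used with $\eta=1$, or with the given $\eta$ if Eq.~\eqref{eq:H2} also holds strictly.

Choose $\varepsilon$ so small that $E$ lies in the controlled neighborhoods of $m$ and $m'$, and that all levels $c'\in[c-2\varepsilon,c+2\varepsilon]$ lie in $I$ and satisfy the same inequalities as $c$. For a given solution, all but countably many of these levels are occupied for zero time by every vehicle. Sum Eq.~\eqref{eq:pair} over $n$. The terms $\int(v_n-c')_+$ telescope, leaving at most $\iota Vt$, so
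\[
\sum_{n=1}^N\int_0^tg_{c',n}\mathbf 1_I(v_n)\le C\,(\iota t+N),
\]
where $g_{c',n}$ is the dissipation of vehicle $n$. Now integrate over $c'$. Whenever $|v_n-c|\le\varepsilon$,
\[
\int_{c-2\varepsilon}^{c+2\varepsilon}g_{c',n}\,dc'\ \ge\ \tfrac12\mu|\dot v_n|\min(\mu|\dot v_n|,\varepsilon).
\]
Since $|\dot v_n|\le\max(a,b)$, this is at least a fixed positive multiple of $\dot v_n^2$. The rule follows.

Choose $0<\varepsilon_0<\mu\min(a,b)$ with $V+2\varepsilon_0<(a+b)\Theta_\eta$. Let $[m,m']\subseteq[-\varepsilon_0,V+\varepsilon_0]$ have controlled endpoints, and put
\[
\theta=\frac{m'-m}{a+b}<\Theta_\eta,\qquad c=m+a\theta=m'-b\theta .
\]
If $\theta<T$, the rule applies with $\eta=1$, by Eq.~\eqref{eq:bounds}. If $\theta\ge T$, then $c\ge aT-\varepsilon_0>aM$ and similarly $c<V-bM$, so the rule applies with the given $\eta$. In both cases $c$ is controlled.

Start from $[-\varepsilon_0,V+\varepsilon_0]$ and split repeatedly in this way. After finitely many steps, all intervals have controlled endpoints and length less than $T\min(a,b)$. The rule with $\eta=1$ then applies to each of their interior points.
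\end{proof}

\section{Traveling wave analysis and global string stability}\label{sec:wave}

\subsection{The critical wave}

We now construct a wave from the reference motion~\eqref{eq:ref}. Piecing a wave together from explicit arcs is familiar from solvable optimal velocity models \citep{sugiyama}.

For $d>0$ put $\delta=\tau+d$, and define $r_d,r_a,r_b$ by
\[
d\gamma(r_d)=1,\qquad d\gamma(r_a)=1+b/a,\qquad d\gamma(r_b)=1+a/b .
\]
Let $\chi=r_d-d\,\Gamma(r_d)>0$ and $\theta(d)=R_0(d)+\chi$, and set
\[
\Lambda_a=\frac{a+b}{a}\theta(d)-\chi-\frac ba\int_{r_d}^{r_b}(d\gamma(r)-1)\,dr,\qquad
\Lambda_b=\frac{a+b}{b}\theta(d)-\chi-\frac ab\int_{r_d}^{r_a}(d\gamma(r)-1)\,dr .
\]
Since $d\gamma-1\le d\mu\gamma'$ by Eq.~\eqref{eq:gamma}, each of the two integral terms is at most $\mu$. Therefore
\begin{equation}\label{eq:Lambda}
\min(\Lambda_a,\Lambda_b)\ge R_0(d)+\theta(d)/\rho-\mu .
\end{equation}

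\begin{prop}\label{prop:wave}
If $V\ge(a+b)\theta(d)$ and
\begin{equation}\label{eq:fit}
\max(r_a,r_b)<\delta<\min(\Lambda_a,\Lambda_b),
\end{equation}
then there is a traveling wave with delay $\delta$, period $P(d)=r_a+\Lambda_a+r_b+\Lambda_b$, and speed range $[0,(a+b)\theta(d)]$. Moreover, there is a value $d_*$ with $\theta(d_*)=\Theta$, and under \textup{(A2)} it satisfies Eq.~\eqref{eq:fit}.
\end{prop}

\begin{proof}
Define a periodic acceleration by four consecutive phases, where $r$ is the time remaining in the current phase:
\[
\begin{array}{lll}
\text{I:}&\dot v=a(1-d\gamma(r))&\text{for a time }r_a,\\
\text{II:}&\dot v=a&\text{for a time }\Lambda_a,\\
\text{III:}&\dot v=-b(1-d\gamma(r))&\text{for a time }r_b,\\
\text{IV:}&\dot v=-b&\text{for a time }\Lambda_b .
\end{array}
\]
The acceleration rises from $-b$ to $a$ in phase I and falls from $a$ to $-b$ in phase III. By the choice of $\Lambda_a$ and $\Lambda_b$, the speed rises and falls by $(a+b)\theta(d)$ in each period, so it is periodic. Normalize it by $\min v=0$. At the ends $t_1$ and $t_3$ of phases I and III,
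\[
v(t_1)=a\chi,\qquad v(t_3)=(a+b)\theta(d)-b\chi,\qquad v(t_3)-v(t_1)=(a+b)R_0(d).
\]
Set $u(t)=v(t+\delta)$ and $s(t)=s_*+\int_t^{t+\delta}v$, so that $\dot s=u-v$. Because $\delta<\min(\Lambda_a,\Lambda_b)$,
\[
\frac{\alpha(t_1)}{k_d}=s_*+d\,v(t_1)+a\Big(\frac{\delta^2}2+h\delta\Big),\qquad
\frac{\alpha(t_3)}{k_d}=s_*+d\,v(t_3)-b\Big(\frac{\delta^2}2+h\delta\Big).
\]
Choose $s_*$ so that $\alpha(t_1)=a$. Then Eq.~\eqref{eq:R} gives $\alpha(t_3)=-b$.

While the follower is in phase I, the predecessor is in phase II by Eq.~\eqref{eq:fit}. The pair therefore follows the formulas~\eqref{eq:ref} with $t_s=t_1$, and $\alpha=a(1-d\gamma(r))=\dot v$. By reflection, $\alpha=\dot v$ in phase III as well.

While the follower is in phase II, the predecessor is in phase II, III or IV, so both $\dot u$ and $w$ are nonincreasing. Hence $\dot\alpha=k_d(w+h\dot u-Ta)$ is nonincreasing. Thus $\alpha$ is concave in phase II and equals $a$ at both ends, which gives $\alpha\ge a$. By reflection, $\alpha\le-b$ in phase IV. The speed limits are at most touched, at isolated times. So $(s_n,v_n)(t)=(s,v)(t-n\delta)$ solves Eq.~\eqref{eq:model}.

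Next let $r_*>0$ solve $\sigma^2\gamma(r_*)^2+2\Gamma(r_*)=1$, and put $d_*=1/\gamma(r_*)>\sigma$. By Eq.~\eqref{eq:gamma},
\[
r_*<\frac1{k_d\sigma}\le\frac1{k_d\tau}\le h .
\]
The function $r+\sigma\sqrt{1-2\Gamma(r)}$ is concave and stationary at $r_*$, so $r_*$ attains the maximum defining $\Theta$. Since $1-2\Gamma(r_*)=\sigma^2/d_*^2$, Eq.~\eqref{eq:amgm} is an equality for $\eta=0$ and $d=d_*$. This says that $\theta(d_*)=\Theta$.

Finally assume (A2), and take $d=d_*$. We have $\sigma^2\ge\nu M\ge\rho/k_d$, so $r_*<\sigma/\rho<d_*$. From $\gamma'\ge\gamma/\mu$,
\[
\max(r_a,r_b)\le r_*+\mu\ln(1+\rho)<d_*+\tau=\delta .
\]
Also $R_0(d_*)=\delta+h-d_*\Gamma(r_*)$, with $d_*\Gamma(r_*)\le r_*<\Theta/\rho$ and $h\ge\mu$. Eq.~\eqref{eq:Lambda} now gives $\min(\Lambda_a,\Lambda_b)>\delta$.
\end{proof}

\subsection{The exact threshold}

\begin{thm}\label{thm:main}
Consider the model~\eqref{eq:model} under \textup{(A1)} and \textup{(A2)}, and let $V^*=(a+b)\Theta$.
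\begin{enumerate}
\item[\textup{(a)}] The following are equivalent: $V<V^*$; the model is globally string stable; there is no traveling wave.
\item[\textup{(b)}] If $V<V^*$, then on every ring and from every initial state, all speeds converge to $\min\{V,\max\{0,\bar s/\tau\}\}$. If $0<\bar s<\tau V$, all spacings converge to $\bar s$.
\item[\textup{(c)}] If $V>V^*$, a ring with a suitable number of vehicles and a suitable mean spacing carries a traveling wave.
\end{enumerate}
Under \textup{(A1)} alone, global string stability and the convergence in \textup{(b)} hold whenever $V<(a+b)\Theta_1$.
\end{thm}

\begin{proof}
(a) If $V<V^*$, then $V<(a+b)\Theta_\eta$ for some $\eta>0$ by continuity, and Proposition~\ref{prop:sum} gives Eq.~\eqref{eq:gss}. That bound excludes traveling waves. If $V\ge V^*$, Proposition~\ref{prop:wave} provides one.

(b) Proposition~\ref{prop:sum} gives $\int_0^\infty\dot v_n^2<\infty$ for every $n$. Let $t_j\to\infty$. The solution is bounded and Lipschitz, so a subsequence of its shifts by $t_j$ converges locally uniformly on $[0,\infty)$. The limiting speeds are constant. Since the spacings are bounded, these speeds share one value $v_\infty$, and the limiting spacings $s_n^\infty$ are constant too.

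If $v_\infty<V$, then $s_n^\infty\le\tau v_\infty$. Otherwise $\dot v_n$ would exceed a positive constant on $[t_j,t_j+1]$ for all large $j$ in the subsequence. Likewise, $v_\infty>0$ implies $s_n^\infty\ge\tau v_\infty$. Averaging over $n$ identifies $v_\infty$ as the stated value, and $s_n^\infty=\bar s$ when $0<\bar s<\tau V$. These limits do not depend on the sequence, which proves convergence.

(c) The hypotheses of Proposition~\ref{prop:wave} hold for all $d$ near $d_*$. The function $P(d)/(\tau+d)$ is real analytic on $(0,\infty)$ and tends to infinity as $d\to0$, by Eq.~\eqref{eq:Lambda}. It is therefore nonconstant near $d_*$ and takes a rational value there. For that $d$, choose $N$ such that $N\delta$ is a multiple of $P(d)$.

The final statement follows as in (a) and (b), using Proposition~\ref{prop:sum} with $\eta=1$.
\end{proof}

\begin{rem}
Stability extends to mixed platoons. Suppose that the vehicles share $a,b,V$ and use finitely many different controllers, each satisfying (A1) and the hypotheses of Proposition~\ref{prop:sum}. Proposition~\ref{prop:pair} does not involve the controller of the predecessor, and the splitting points depend only on $a,b,V,\varepsilon_0$. The same proof, with each controller using its own $\eta$, gives Eq.~\eqref{eq:gss} for every ordering of the vehicles.
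\end{rem}

\begin{rem}
The theorem also constrains the nonlinear frequency response without assuming that it is unique. Let $V<V^*$, and take any solution of an infinite platoon with uniformly bounded spacings and a common period $P$, which may be a multiple of the period of the leader. Dividing Eq.~\eqref{eq:gss} by $t$ and letting $t\to\infty$ gives $\sum_n\int_0^P\dot v_n^2\le CP$. Hence $\sum_n(\max v_n-\min v_n)^2<\infty$, and the amplitudes tend to zero along the platoon.
\end{rem}

\section{Numerical results}\label{sec:num}

The numbers in this section are rounded evaluations of the formulas above. They play no role in the proofs.

\subsection{Threshold values}

The default controller of \citet{lizhou} has $k_d=1\,\mathrm{s^{-2}}$, $k_v=2\,\mathrm{s^{-1}}$ and $\tau=1\,\mathrm s$. Then $\mu\approx0.382\,\mathrm s$, (A2) holds for $\rho\le1.618$, and $\Theta\approx4.92\,\mathrm s$. Table~\ref{tab} gives the outcome at their free-flow speed of $20\,\mathrm{m/s}$. The linear method classifies all four rows as string stable. For $a=b$, the critical wave has a period of about $20\,\mathrm s$ and a delay of about $2.87\,\mathrm s$ per vehicle.

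\begin{table}[h]
\centering
\caption{Exact threshold for the default controller}\label{tab}
\begin{tabular}{cccc}
\hline
$a$ ($\mathrm{m/s^2}$)&$b$ ($\mathrm{m/s^2}$)&$V^*$ (m/s)&Globally string stable at $V=20\,\mathrm{m/s}$\\
\hline
5&5&49.2&yes\\
2&3&24.6&yes\\
2&2&19.7&no\\
1&1&9.85&no\\
\hline
\end{tabular}
\end{table}

Outside (A2), the results can still bracket the threshold closely. Take $k_d=0.2$, $k_v=0.8$, $\tau=1.5$, $a=1$ and $b=2$ in SI units. Then $\Theta_1\approx7.96\,\mathrm s$, $\Theta\approx8.24\,\mathrm s$, and Eq.~\eqref{eq:fit} holds at $d_*$. The model is globally string stable for $V\le23.8\,\mathrm{m/s}$ and has a traveling wave for $V\ge24.8\,\mathrm{m/s}$.

\subsection{Sensitivity analysis}

By Eq.~\eqref{eq:bounds}, under (A1) the condition
\[
\tau+\frac{k_v}{k_d}\ \ge\ \frac{V}{a+b}
\]
is sufficient for global string stability. Under (A2), the same condition with its right side halved is necessary. Stiff spacing control cannot compensate for tight limits: as $k_d\to\infty$ with $k_v$ and $\tau$ fixed, (A2) eventually holds and $V^*\to2\tau(a+b)$.

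\subsection{Comparison with first-harmonic balance}

Replacing the acceleration saturation by a DF gain $N_a\in(0,1]$ gives unit amplification at $\omega^2=2N_ak_d-N_a^2k_d^2(T^2-h^2)$. For the default controller with $a=b$, this holds at $N_a=\omega^2=1/5$ in SI units. The first harmonic of the saturated acceleration has amplitude below $4a/\pi$. The balance thus produces an undamped oscillation candidate with a speed range below $(8\sqrt5/\pi)a\approx5.7a$. By Theorem~\ref{thm:main}, no traveling wave exists unless $V\ge V^*\approx9.85a$. For this controller, the existence of a balanced candidate is therefore not a reliable test for a self-sustained wave.

\section{Conclusion}\label{sec:concl}

This paper gives a necessary and sufficient condition for global string stability of the linear constant time gap controller with common acceleration and speed limits, without delay or windup, under the damping conditions (A1) and (A2). The condition is $V<(a+b)\Theta$. Below this threshold, the total mean-square acceleration is bounded independently of the platoon length, and all speeds on a ring converge to a common value. At the threshold, an undamped traveling wave appears. The acceleration and braking limits enter the threshold only through their sum.

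Under (A1) alone we have proved the sufficient condition $V<(a+b)\Theta_1$, but not the exact threshold. Above the threshold, the wave requires initial states away from equilibrium, and we have not shown that it attracts nearby solutions. These questions remain open here, as do the cases of $k_v\tau<1$, actuation delay, and limits that differ between vehicles.

\begin{thebibliography}{99}
\small
\bibitem[Brezis(1973)]{brezis} Brezis, H., 1973. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, Chapter III.

\bibitem[Davis(2013)]{davis} Davis, L.C., 2013. Nonlinear dynamics of autonomous vehicles with limits on acceleration. arXiv:1310.8557.

\bibitem[Helbing and Moussaid(2009)]{helbing} Helbing, D., Moussaid, M., 2009. Analytical calculation of critical perturbation amplitudes and critical densities by non-linear stability analysis of a simple traffic flow model. \emph{European Physical Journal B}. doi:10.1140/epjb/e2009-00042-6.

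\bibitem[Karafyllis et~al.(2020)]{karafyllis} Karafyllis, I., Theodosis, D., Papageorgiou, M., 2020. Nonlinear adaptive cruise control of vehicular platoons. arXiv:2007.07054.

\bibitem[Kruzhkov(1970)]{kruzhkov} Kruzhkov, S.N., 1970. First order quasilinear equations in several independent variables. \emph{Mathematics of the USSR-Sbornik} 10, 217--243.

\bibitem[Li and Ouyang(2011)]{liouyang} Li, X., Ouyang, Y., 2011. Characterization of traffic oscillation propagation under nonlinear car-following laws. \emph{Transportation Research Part B} 45, 1346--1361.

\bibitem[Li and Zhou(2025)]{lizhou} Li, S., Zhou, Y., 2025. Nonlinear oscillatory response of automated vehicle car-following: Theoretical analysis with traffic state and control input limits. \emph{Transportation Research Part B} 201, 103315. arXiv:2505.24029.

\bibitem[Liang and Peng(1999)]{liang} Liang, C.-Y., Peng, H., 1999. Optimal adaptive cruise control with guaranteed string stability. \emph{Vehicle System Dynamics} 32, 313--330.

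\bibitem[Lunze(2019)]{lunze} Lunze, J., 2019. Adaptive cruise control with guaranteed collision avoidance. \emph{IEEE Transactions on Intelligent Transportation Systems} 20, 1897--1907.

\bibitem[Molnar and Orosz(2024)]{molnar} Molnar, T.G., Orosz, G., 2024. Destroying phantom jams with connectivity and automation: Nonlinear dynamics and control of mixed traffic. \emph{Transportation Science} 58, 1319--1334.

\bibitem[Orosz et~al.(2009)]{orosz} Orosz, G., Wilson, R.E., Szalai, R., St\'ep\'an, G., 2009. Exciting traffic jams: Nonlinear phenomena behind traffic jam formation on highways. \emph{Physical Review E} 80, 046205.

\bibitem[Ploeg et~al.(2014)]{ploeg} Ploeg, J., van de Wouw, N., Nijmeijer, H., 2014. $L_p$ string stability of cascaded systems: Application to vehicle platooning. \emph{IEEE Transactions on Control Systems Technology} 22, 786--793.

\bibitem[Sugiyama and Yamada(1997)]{sugiyama} Sugiyama, Y., Yamada, H., 1997. Simple and exactly solvable model for queue dynamics. \emph{Physical Review E} 55, 7749--7752.

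\bibitem[Swaroop and Hedrick(1996)]{swaroop} Swaroop, D., Hedrick, J.K., 1996. String stability of interconnected systems. \emph{IEEE Transactions on Automatic Control} 41, 349--357.

\bibitem[Theodosis et~al.(2026)]{theodosis} Theodosis, D., Samii, A., Bekiaris-Liberis, N., 2026. A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees. arXiv:2607.24228.

\bibitem[Trakas et~al.(2026)]{trakas} Trakas, P.S., Bechlioulis, C.P., Berger, T., 2026. Safe platooning under input constraints with link-wise velocity string stability. arXiv:2610.39964.

\bibitem[Willems(1972)]{willems} Willems, J.C., 1972. Dissipative dynamical systems, Part I: General theory. \emph{Archive for Rational Mechanics and Analysis} 45, 321--351.

\bibitem[Zhou et~al.(2021)]{zhou} Zhou, H., et al., 2021. Impact of acceleration/deceleration limits on the string stability of adaptive cruise control. arXiv:2108.03232.
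\end{thebibliography}

\end{document}
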